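\documentclass{amsart}
\usepackage{amssymb,stmaryrd}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\Seq}{\Rightarrow}
\newcommand{\RK}{\mathrm{RK}}
\newcommand{\Cut}{\mathrm{Cut}}
\newcommand{\PH}{\mathrm{PH}}
\newcommand{\cR}{\mathcal R}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\fF}{\mathfrak F}
\newcommand{\fM}{\mathfrak M}
\newcommand{\blk}[1]{\langle #1\rangle}
\newcommand{\step}[1]{\xrightarrow{#1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\let\phi\varphi

\title[Undecidability of Cut Elimination]{Undecidability of Cut Elimination for Structural Extensions of the Relational Hypersequent Calculus for K}
\author{Claude}
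\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Relational hypersequent calculi obey Do\v{s}en's principle: stronger modal logics are obtained from the calculus RK by adding structural rules. We ask which additions preserve cut elimination. The rules considered may have several premises, but they mention no formulas and have the subformula property. For finite sets of such rules, cut elimination is $\Pi^0_2$-complete, even if the rules axiomatize S5 in the presence of cut. Cut elimination for proofs of sequents is undecidable even for rules that axiomatize T and alter only a block of adjacent components. Finally, it is undecidable whether the logic axiomatized by a finite set of such rules has \emph{any} cut-free calculus that extends RK by structural rules.
\end{abstract}

\maketitle

\section{Introduction}

For several proof formalisms, cut elimination has been proved for a whole family of calculi at once. Belnap \cite{Belnap} gave sufficient conditions for display calculi, and Avron and Lev \cite{AvronLev} gave a decidable criterion for canonical sequent calculi. Terui \cite{Terui} determined which rules in a broad class of structural rules preserve cut elimination in the full Lambek calculus, and showed how to complete the others. Ciabattoni, Galatos, and Terui \cite{CGT} gave sufficient conditions and a completion procedure for structural rules on commutative hypersequents. The main syntactic requirement on a structural rule in such results is that each variable of a premise occur exactly once in the conclusion.

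Relational hypersequents, which Lellmann \cite{Lellmann} calls linear nested sequents, are sequences of sequents evaluated along a path in a Kripke model. Parisi \cite{Parisi} used them to obtain calculi obeying Do\v{s}en's principle: each consists of the calculus RK for~K together with structural rules. Burns and Zach \cite{BZ} gave direct cut-free completeness proofs for the calculi for K, T, and~D, and asked how far modularity and Do\v{s}en's principle can be combined with cut elimination. Tanter \cite{Tanter} then showed that the calculi for K4, S4, KB, and~B are not cut-free complete for hypersequents. In this formalism, then, structural rules of the usual shape sometimes preserve cut elimination and sometimes do not. A general theory would have to answer two questions. Which sets of structural rules admit cut elimination? And which can be replaced by a set that does, without changing the logic?

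We show that both questions are undecidable. Section~\ref{sec:rules} defines structural rules and their semantics. In Section~\ref{sec:S5} we prove that cut elimination is a $\Pi^0_2$-complete property of finite sets of rules, even if the logic is fixed to be~S5. It follows that neither the calculi with the property nor those without it can be effectively listed. It also follows that no one computable function bounds the size of cut-free proofs in all such calculi for~S5. Section~\ref{sec:T} adapts the method to proofs of sequents in~T, using rules which, like external contraction, change only a block of adjacent components. Of course, S5 and T have other calculi that are well behaved. In Section~\ref{sec:logic} we show that one cannot decide whether such a replacement exists. All three constructions use rules with more than one premise.

The closest earlier result we know is due to Burel and Kirchner \cite{BK}, who proved that cut admissibility is undecidable for first-order deduction modulo a rewrite system. There the input rewrites formulas and determines a first-order theory. Our rules cannot inspect formulas, and in Sections \ref{sec:S5} and~\ref{sec:T} the logic is fixed and decidable. We borrow several ideas. Side premises serve as tests in the undecidability proof for linear logic \cite{LMSS}. Partial valuations for cut-free proofs go back to Sch\"utte \cite{Schuette}. Section~\ref{sec:logic} follows the pattern of the undecidability theorems of Thomason and Chagrov for properties of modal logics (see \cite[Ch.~17]{CZ}). It codes several relations by one, in the spirit of \cite{Thomason}, and ends by adapting Tanter's three-valued counter-example for~S4.

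\section{Structural Extensions of RK}\label{sec:rules}

Formulas are built from atoms using $\lnot$, $\land$, and~$\Box$. The other connectives are abbreviations. A \emph{sequent} $\Gamma\Seq\Delta$ is a pair of finite sets of formulas. A \emph{hypersequent} $S_1\sslash\dots\sslash S_n$ is a nonempty sequence of sequents, its \emph{components}. We omit $\sslash$ and treat hypersequents as words. We write $0$ for the empty sequent and $0^n$ for $n$ copies of it. A \emph{segment} of a word is a contiguous subword.

The calculus RK has the axioms $\phi\Seq\phi$. Weakening and the classical rules for $\lnot$ and $\land$ may be applied in any component. The remaining rules are
\[
\frac{G}{0\,G}\ \mathrm{EWL}\qquad
\frac{G}{G\,0}\ \mathrm{EWR}\qquad
\frac{G\,(\Gamma\Seq\Delta)\,(\Seq\phi)}{G\,(\Gamma\Seq\Delta,\Box\phi)}\ \Box\mathrm R
\]
\[
\frac{G\,(\Gamma\Seq\Delta)\,(\phi,\Lambda\Seq\Theta)\,H}{G\,(\Box\phi,\Gamma\Seq\Delta)\,(\Lambda\Seq\Theta)\,H}\ \Box\mathrm L .
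\]
We do not count the following rule as part of RK:
\[
\frac{G\,(\Gamma\Seq\Delta,\phi)\,H\qquad G\,(\phi,\Lambda\Seq\Theta)\,H}{G\,(\Gamma,\Lambda\Seq\Delta,\Theta)\,H}\ \Cut .
\]
By the weakening rules, a hypersequent is derivable from any of its nonempty segments.

A \emph{branch} in a frame $\langle W,R\rangle$ is a sequence $w_1Rw_2R\dots Rw_n$. In a model, it is a \emph{counter-example} to $S_1\dots S_n$ if, for each~$i$, the antecedent formulas of $S_i$ are true at $w_i$ and the succedent formulas false. A hypersequent is \emph{valid} in a frame if it has no counter-example in any model on that frame. Put
\[
I(\Gamma\Seq\Delta)=\textstyle\bigwedge\Gamma\to\bigvee\Delta,\qquad I(S\,H)=I(S)\lor\Box I(H).
\]
Then $I(H)$ is false at $w$ iff a counter-example to $H$ starts at~$w$. The sequent $\Seq I(H)$ is derivable from $H$ by weakening, the propositional rules, and~$\Box$R. We use two theorems of \cite{BZ}. First, RK proves exactly the hypersequents valid in all frames. Second, RK with the rule EC below proves exactly those valid in all reflexive frames.

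\begin{definition}
Let $X,Y,Z$ be variables for sequents, and $G,H$ variables for possibly empty sequences of sequents. A \emph{structural rule} $P_1;\dots;P_k\,/\,C$ has as its conclusion $C$ a string of pairwise distinct variables. Each premise $P_i$ is a string whose entries are sequence variables of~$C$ or unions of sequent variables of~$C$. Unions are taken separately on the two sides of~$\Seq$, and the empty union is~$0$. A substitution instance counts as an inference if its premises and conclusion are nonempty.
\end{definition}

Unions of two or more variables are allowed only to make the negative part of Theorem~\ref{thm:logic} stronger. None of the rules we construct uses them.

\begin{definition}
A \emph{flat form} of a rule results from replacing its sequence variables by strings of new sequent variables, leaving premises and conclusion nonempty. Let $X_1\dots X_n$ be the conclusion of a flat form. A branch $w_1\dots w_n$ \emph{realizes} a premise $Y_1\dots Y_k$ if there is a branch $v_1\dots v_k$ such that $v_j=w_i$ whenever $X_i$ occurs in the union~$Y_j$. A frame \emph{satisfies} the rule if, for each flat form, every branch of the appropriate length realizes some premise.
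\end{definition}

\begin{example}
External contraction EC is the rule $GXXH\,/\,GXH$, and is satisfied by exactly the reflexive frames. A premise $X_i0^{d-1}X_j$ is realized iff $w_iR^dw_j$. The rule $XX;YY\,/\,XY$ says that every edge has a reflexive endpoint.
\end{example}

\begin{definition}
A set $\cR$ of structural rules has \emph{cut elimination} if $\RK+\cR$ proves every hypersequent that $\RK+\cR+\Cut$ proves. It has \emph{cut elimination for sequents} if this holds for hypersequents with one component. It \emph{axiomatizes} S5 if the frames satisfying it are exactly the equivalence relations, and T if they are exactly the reflexive frames.
\end{definition}

The last terminology is justified by the next proposition.

\begin{prop}\label{prop:cut}
$\RK+\cR+\Cut$ proves exactly the hypersequents valid in all frames that satisfy~$\cR$.
\end{prop}

\begin{proof}
Soundness follows from the definitions. For completeness, let $L$ be the set of $\phi$ such that $\Seq\phi$ is provable. It contains the theorems of~K and is closed under modus ponens (by Cut) and necessitation (by EWL and $\Box$R).

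A hypersequent $H$ is provable iff $I(H)\in L$. One direction was noted above. For the other, adding $I(H)$ to the first antecedent of $H$ gives a hypersequent valid in all frames, and adding it to the first succedent gives a weakening of $\Seq I(H)$. Cut then yields~$H$. So $H$ is provable iff it has no counter-example in the canonical model of~$L$. It remains to show that the canonical frame satisfies~$\cR$.

Suppose $w_1\dots w_n$ realizes no premise of some flat form, and consider a premise $Y_1\dots Y_k$. Since worlds are maximal consistent sets, no branch $v_1\dots v_k$ meets all the conditions ``$\phi\in v_j$'', where $\phi\in w_i$ and $X_i$ occurs in~$Y_j$. In the product topology the branches of length $k$ form a compact set, and these conditions are closed. So finitely many of them are already unsatisfiable. As there are finitely many premises, we obtain finite sets $\Gamma_i\subseteq w_i$ such that substituting $\Gamma_i\Seq{}$ for $X_i$ makes every premise provable. The conclusion is then provable, although $w_1\dots w_n$ is a counter-example to it.
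\end{proof}

Even without Cut, an unsound structural rule shows up in the provable sequents.

\begin{prop}\label{prop:forced}
Suppose every point of $\fF$ has a predecessor and a successor, and every sequent provable in $\RK+\cQ$ is valid in~$\fF$. Then $\fF$ satisfies~$\cQ$.
\end{prop}

\begin{proof}
Suppose $w_1\dots w_n$ realizes no premise of some flat form. Then each premise has an occurrence of some $X_i$ and, $d\ge0$ places later, an occurrence of some $X_j$ such that $w_iR^dw_j$ fails. (Otherwise the prescribed points could be joined by paths and extended at both ends.) For each premise choose such a pair and a new atom~$p$. Put $\Box^dp$ into the antecedent of $X_i$ and $p$ into the succedent of~$X_j$, and let $p$ be false exactly at~$w_j$. The resulting premises are valid in all frames, hence provable. So the conclusion $H$ and the sequent $\Seq I(H)$ are provable. But $I(H)$ is false at~$w_1$.
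\end{proof}

Our unprovability arguments use the following notion.

\begin{definition}
A \emph{partial valuation} assigns truth values to some atoms and some formulas~$\Box\phi$. It extends to Boolean combinations by the strong Kleene tables. A \emph{semi-model} is a frame with a partial valuation at each point such that
\begin{enumerate}
\item if $\Box\phi$ is true at $x$, then $\phi$ is true at all successors of~$x$;
\item if $\Box\phi$ is false at $x$, then $\phi$ is false at some successor of~$x$.
\end{enumerate}
A \emph{labelling} of $S_1\dots S_n$ is a branch $x_1\dots x_n$ such that the antecedent formulas of $S_i$ are true at $x_i$ and the succedent formulas false.
\end{definition}

\begin{prop}\label{prop:semi}
No axiom has a labelling. A labelling of the conclusion of an inference of RK yields a labelling of some premise, as follows. For EWL or EWR, delete the first or last entry. For $\Box$R with principal formula $\Box\phi$, append any successor of the last entry at which $\phi$ is false. For the other rules, make no change. The last clause also applies to Cut if the cut formula has a value at every point.
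\end{prop}

\begin{proof}
No formula is both true and false at a point. Condition (1) covers $\Box$L, and (2) provides the successor for~$\Box$R. For $\land$R, choose the premise containing a false conjunct. For Cut, choose according to the value of the cut formula. The other cases are immediate.
\end{proof}

\section{Undecidability of cut elimination for S5}\label{sec:S5}

A structural rule cannot see what a component contains. It can, however, have a premise in which a component $X$ is placed directly before a component~$Y$. Suppose a proof depends on applying $\Box$L between two particular sequents. Then this premise represents progress if $X$ and $Y$ are those sequents, and otherwise it is no easier than the conclusion. So it tests the identity of~$X$. We use such tests to run a rewriting system on words written with copies of one sequent. The output of the system determines how many components survive the computation.

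\begin{definition}
A \emph{rewriting system} $P$ has a finite alphabet, containing a start letter $s_1$ and a different letter~$\bullet$, and finitely many productions $u\to v$. Here $u$ and $v$ are nonempty words and $\bullet$ does not occur in~$u$. Let $y_P(h)$ be the largest number of letters $\bullet$ in a word derivable from $s_1$ in at most $h$ steps.
\end{definition}

Consider a Turing machine which emits a signal from time to time. The usual translation \cite{Post} turns it into a rewriting system that writes one $\bullet$ to the left of the simulated tape for each signal, and uses at least one step per machine step. So from an index $e$ of a recursively enumerable set $W_e$ we can compute a system $P_e$ with $\sup_h y_{P_e}(h)=|W_e|$.

Given $P$, add two new letters $\circ$ and $\#$ (the second is used in Section~\ref{sec:T}). List all the letters as $s_1,\dots,s_k$ with $s_k=\#$, and let $K=2k$. The \emph{code} of $u=s_{i_1}\dots s_{i_n}$ is the binary word
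\[
[u]=1\,0^{k+i_1-1}\,1\,0^{k+i_2-1}\,1\cdots0^{k+i_n-1}\,1 .
\]
The code of the empty word is~$1$. The distance between consecutive $1$'s is greater than $K/2$ and at most~$K$. So two $1$'s of a code at distance at most $K$ are consecutive. This gives the following fact.
\begin{itemize}
\item[($\dagger$)] Suppose a segment of $[w]$ is as long as $[u]$ and has a $1$ wherever $[u]$ does. Then it equals $[u]$ and comes from an occurrence of $u$ in~$w$. Replacing it by $[v]$ gives the code of the word with $v$ in place of that occurrence.
\end{itemize}
We write $[u]_X$ for $[u]$ with $X$ in place of each~$1$, reading $0$ as the empty sequent. We write $\blk u$ for a string of distinct sequent variables as long as~$[u]$. The variables at the positions of the $1$'s are called $X_0,\dots,X_{|u|}$ and are \emph{marked}.

\begin{definition}
The set $\cS(P)$ consists of the rules in Table~\ref{tab:S5}, with one Step rule for each production $u\to v$. A rule has the main premise shown, if any. Except for Copy, it also has one test premise for each marked variable~$X_i$. In Boot, $X_0$ and $X_1$ are marked. In each row, $C$ stands for the conclusion.
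\end{definition}

\begin{table}[ht]
\caption{The rules $\cS(P)$}\label{tab:S5}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline\hline
Rule & Conclusion $C$ & Main premise & Test premises\\ \hline
Copy & $G\,X\,H$ & $C\,0^K\,X\,X$ & none\\
Boot & $X_0\,X_1\,H\,Y$ & $[s_1]_{X_0}\,H\,Y$ & $C\,0^K\,X_i\,Y$\\
Step & $G\,\blk u\,H\,Y$ & $G\,[v]_{X_0}\,H\,Y$ & $C\,0^K\,X_i\,Y$\\
Save & $G\,\blk\bullet\,H\,Z\,H'\,Y$ & $Z\,0^K\,G\,[\circ]_{X_0}\,H\,Z\,H'\,Y$ & $C\,0^K\,X_i\,Y$\\
Stop & $G\,\blk\circ\,H\,Y$ & none & $G\,0^K\,X_i\,Y$\\
\hline\hline
\end{tabular}
\end{table}

\begin{prop}\label{prop:S5frames}
For every $P$, the set $\cS(P)$ axiomatizes S5.
\end{prop}

\begin{proof}
If $R$ is an equivalence relation, each branch lies in a single class and so realizes every premise. Conversely, suppose a frame satisfies $\cS(P)$. Copy with $G$ and $H$ empty gives reflexivity. If $wR^dw'$ with $d\ge1$, apply Stop to the branch that repeats $w$ throughout $\blk\circ$ and then proceeds to~$w'$. Either premise gives $wRw'$, so $R$ is transitive. Finally, Copy with conclusion $XY$ shows that $wRw'$ implies $w'R^{K+1}w$, and hence $w'Rw$.
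\end{proof}

\begin{prop}\label{prop:pairs}
Suppose $y_P$ is unbounded, and let $1\le i,j\le n$. Then $S_1\dots S_n$ is derivable in $\RK+\cS(P)$ from hypersequents of the form $G\,S_i\,S_j$, where $G$ contains all of $S_1,\dots,S_n$ and no other nonempty component.
\end{prop}

\begin{proof}
We build the derivation upwards. Apply Copy to $S_i$, then to each of $S_1,\dots,S_n$, and then to~$S_j$. Pass to the segment
\[
S_iS_i\;0^K\,S_1S_1\;0^K\cdots0^K\,S_nS_n\;0^K\,S_jS_j .
\]
From here we follow the main premises. Boot replaces the initial pair by $[s_1]_{S_i}$. By Step we reach $[w]_{S_i}$ for a word $w$ with at least $n$ letters~$\bullet$. With $n$ applications of Save we put copies of $S_1,\dots,S_n$ at the left end. Then we apply Stop to one of the letters~$\circ$. In each of these inferences the marked variables stand for~$S_i$, and $Y$ stands for~$S_j$. So every test premise has the required form.
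\end{proof}

\begin{prop}\label{prop:complete}
If $y_P$ is unbounded, then $\cS(P)$ has cut elimination.
\end{prop}

\begin{proof}
Let $H$ be unprovable in $\RK+\cS(P)$. By Propositions \ref{prop:cut} and~\ref{prop:S5frames}, it suffices to find a counter-example to $H$ in a model with a universal relation. Consider only the finitely many sequents made of subformulas of~$H$. Let $\mathcal X$ be maximal among the sets of such sequents that contain the components of $H$ and are the set of components of some unprovable hypersequent.

Let $X,Y\in\mathcal X$. By Proposition~\ref{prop:pairs} there is an unprovable $GXY$ such that $G$ contains all members of~$\mathcal X$. Apply a logical rule backwards to $Y$, or $\Box$L to the pair $XY$, keeping the principal formula. Some premise is unprovable, and by maximality its components belong to~$\mathcal X$.

Let $W$ be the set of members of $\mathcal X$ that are maximal under inclusion, and let $\Gamma\Seq\Delta$ be in~$W$. The previous paragraph gives the following.
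\begin{enumerate}
\item If $\lnot\phi\in\Gamma$ then $\phi\in\Delta$, and if $\lnot\phi\in\Delta$ then $\phi\in\Gamma$.
\item If $\phi\land\psi\in\Gamma$ then $\phi,\psi\in\Gamma$. If $\phi\land\psi\in\Delta$ then $\phi\in\Delta$ or $\psi\in\Delta$.
\item If $\Box\phi$ is in the antecedent of any member of $W$, then $\phi\in\Gamma$.
\item If $\Box\phi\in\Delta$, then $\Seq\phi$ belongs to $\mathcal X$ and so is included in a member of~$W$.
\end{enumerate}
Also $\Gamma\cap\Delta=\emptyset$, by unprovability. Give $W$ the universal relation, and make an atom true at $\Gamma\Seq\Delta$ iff it is in~$\Gamma$. By induction on formulas, the members of $\Gamma$ are true at this world and those of $\Delta$ false. Each component of $H$ is included in a world, so $H$ has a counter-example.
\end{proof}

For the converse we need sequents whose proofs must retain many components at once. We use the pigeonhole principle.

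\begin{definition}
For $N\ge1$, take atoms $e_i$ for the \emph{pigeons} $i=0,\dots,N$ and $q_c$ for the \emph{holes} $c=1,\dots,N$. Let
\[
\beta_{i,c}=\bigwedge_{j\ne i}\lnot(e_j\land q_c),\qquad
\alpha=\bigwedge_i\Bigl(e_i\to\bigvee_c(q_c\land\Box\beta_{i,c})\Bigr),
\]
and let $\PH_N$ be the sequent $\Box\alpha\Seq\Box\Box\lnot e_0,\dots,\Box\Box\lnot e_N$.
\end{definition}

This sequent is valid in equivalence relations. A counter-example would give, within one class, worlds $w_i$ satisfying $e_i\land q_{c_i}\land\Box\beta_{i,c_i}$. Some $i\ne j$ have $c_i=c_j$, and then $\beta_{i,c_i}$ fails at~$w_j$.

\begin{prop}\label{prop:lower}
If $\PH_N$ has a proof in $\RK+\cS(P)$ of height at most~$h$, then $N\le2y_P(h)+1$.
\end{prop}

\begin{proof}
Let $y=y_P(h)$ and suppose $N\ge2y+2$. For each partial injection $f$ from pigeons to holes we define a semi-model $\fM_f$ with points $a$, $o$, and $b_0,\dots,b_N$. Call $b_i$ a \emph{pigeon point}, and call it \emph{unassigned} if $i\notin\dom f$. The valuations are as follows; values not listed are undefined.
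\begin{itemize}
\item At $a$, all atoms are false, $\Box\alpha$ is true, and each $\Box\Box\lnot e_i$ is false.
\item At $o$, all atoms are false and each $\Box\lnot e_i$ is false.
\item At an assigned $b_i$, the formulas $e_i$, $q_{f(i)}$, and $\Box\beta_{i,f(i)}$ are true, and the other atoms are false.
\item At an unassigned $b_i$, the atom $e_i$ is true, the other $e_j$ are false, and $q_c$ is false for $c\in\ran f$.
\end{itemize}
All pairs of points are related, except that no unassigned point is a successor of~$a$.

This is a semi-model. The formula $\alpha$ is true at $a$, at $o$, and at the assigned points. The formula $\beta_{i,f(i)}$ is true everywhere, since $q_{f(i)}$ is false except at~$b_i$, where all $e_j$ with $j\ne i$ are false. The false boxes at $a$ are witnessed by~$o$, and those at $o$ by the pigeon points.

We climb the proof from its root. After $d$ inferences we shall have a partial injection $f$ with $|\dom f|\le y+1$, a word~$w$, and a labelling in $\fM_f$ of the current hypersequent. The labelling will be a concatenation $ABJ$ of three possibly empty parts such that:
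\begin{enumerate}
\item[(i)] $w$ is derivable from $s_1$ in at most $d$ steps using $P$ and $\bullet\to\circ$, and $B$ is a segment of~$[w]$, written with $a$ for $1$ and $o$ for~$0$;
\item[(ii)] the number of pigeon entries in $A$ is at most the number of letters $\circ$ in~$w$;
\item[(iii)] two entries $a$ at distance at most $K$ either both lie in~$B$, or are adjacent and both lie in~$J$.
\end{enumerate}
Neither $\bullet$ nor $\circ$ occurs on the left of a production of~$P$. So replacing $\circ$ by $\bullet$ in the derivation in~(i) shows that $w$ has at most $y$ letters~$\circ$.

At the root let $f$, $A$, and $B$ be empty, $w=s_1$, and $J=a$. At an inference of RK use Proposition~\ref{prop:semi}. It leaves the labelling unchanged, deletes an end entry, or appends $o$ or a pigeon point, which we add to~$J$. Conditions (i)--(iii) are preserved.

At a structural inference, label each variable in a premise as in the conclusion, and label each $0$ by~$o$. For Copy this appends $o^Kxx$ to~$J$, for some point~$x$, and all conditions are preserved. For any other rule, suppose first that some marked $X_i$ is not labelled~$a$. We take the corresponding test premise. Its labels are an initial part of $ABJ$ followed by $o^Kxx'$ with $x\ne a$. This is a branch, and (i)--(iii) hold when the new entries are put into~$J$. So we may suppose that all marked variables are labelled~$a$.

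\begin{enumerate}
\item \emph{Boot.} The first two entries are~$a$. Codes have no adjacent $1$'s, so by (iii) these entries lie in~$J$, and $A$ and $B$ are empty. Also by (iii), every other entry $a$ is more than $K$ places after them. Take the main premise, with $w=s_1$ and $B=[s_1]$.

\item \emph{Step.} Consecutive marked entries are not adjacent and are at distance at most~$K$. By (iii) they lie in~$B$. By ($\dagger$), the block $\blk u$ covers the code of an occurrence of $u$ in~$w$. Take the main premise and rewrite that occurrence. The new block consists of entries $a$ and~$o$ and, like the old one, begins and ends with~$a$. So we have a labelling, and (i)--(iii) hold.

\item \emph{Save.} Argue as for Step, using $\bullet\to\circ$. In addition, $xo^K$ is prefixed to~$A$, where $x$ labels~$Z$. This preserves (iii). It preserves (ii) because $w$ has gained a letter~$\circ$.

\item \emph{Stop.} Again the marked entries lie in~$B$. So $G$ is labelled by an initial part of~$AB$, which has at most $y$ pigeon entries. Take the premise $G\,0^KX_0Y$, and let $D$ be the set of pigeons whose points occur among its labels. Then $|D|\le y+1$. Define $f'$ on $D$ by keeping the values of $f$ on $D\cap\dom f$ and giving the other members of $D$ distinct holes outside $\ran f$. This is possible since $N\ge2y+2$. The valuation of each of the labels in $\fM_{f'}$ extends its valuation in~$\fM_f$, and none of them is now unassigned. So they form a labelling in~$\fM_{f'}$. Conditions (i)--(iii) hold when the last $K+2$ entries are taken as~$J$.
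\end{enumerate}
After at most $h$ inferences we reach an axiom with a labelling, contrary to Proposition~\ref{prop:semi}.
\end{proof}

\begin{thm}\label{thm:S5}
Cut elimination and cut elimination for sequents are $\Pi^0_2$-complete properties of finite sets of structural rules. Both remain $\Pi^0_2$-hard for sets that axiomatize~S5.
\end{thm}

\begin{proof}
Each property says that for every proof of a certain kind there is a cut-free proof with the same conclusion. So each is~$\Pi^0_2$. Every set $\cS(P_e)$ axiomatizes~S5. If $W_e$ is infinite, it has cut elimination by Proposition~\ref{prop:complete}. If $W_e$ is finite, let $N=2|W_e|+2$. Then $\PH_N$ is provable with Cut by Proposition~\ref{prop:cut}, but not without it by Proposition~\ref{prop:lower}. Finally, $\{e: W_e\text{ is infinite}\}$ is $\Pi^0_2$-complete \cite[Ch.~IV]{Soare}.
\end{proof}

\begin{cor}
Let $\mathsf A$ be a recursively axiomatized theory whose $\Pi^0_2$ arithmetical theorems are all true. Some finite set of structural rules axiomatizes S5 and has cut elimination, although $\mathsf A$ does not prove that it has cut elimination.
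\end{cor}

\begin{proof}
Otherwise the theorems of $\mathsf A$ would enumerate $\{e: W_e\text{ is infinite}\}$.
\end{proof}

\begin{cor}
For every computable $F\colon\mathbb N\to\mathbb N$, some finite set of structural rules axiomatizes S5 and has cut elimination, but all cut-free proofs of $\PH_N$ with $N\ge2$ have height greater than~$F(N)$.
\end{cor}

\begin{proof}
Take a machine that signals infinitely often but runs for more than $\max_{N\le2n+1}F(N)$ steps before its $n$th signal. Let $P$ be its rewriting system. By Proposition~\ref{prop:complete}, $\cS(P)$ has cut elimination. Suppose $\PH_N$ has a cut-free proof of height~$h$, and let $n=y_P(h)$. Then $2\le N\le2n+1$, so $n\ge1$ and $h>F(N)$.
\end{proof}

\section{Undecidability for T with local rules}\label{sec:T}

The rules above move components over long distances. Call a rule \emph{local} if its conclusion and all its premises have the form $G\dots H$ with no other sequence variables. The rule EC is local. We now show that, for proofs of sequents, undecidability already arises with local rules that are sound for~T.

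Given $P$, let $P^\#$ have a production $u\to\#^{|u|}v$ for each production $u\to v$ of~$P$, and $s\#\to\#\#s$ for each letter $s$ of~$P$. All these productions have the form $u\to\#^{|u|}v$. Erasing $\#$ from a word derivable in $P^\#$ leaves a word derivable in~$P$. Conversely, if $w$ is derivable in~$P$, then some $\#^jw$ is derivable in~$P^\#$. For after each simulated step the letters of $P$ can be moved to the right end, beginning with the rightmost. So $P^\#$ derives a word containing $\bullet$ iff $P$ does.

Let $\cT(P)$ consist of the local rules in Table~\ref{tab:T}. There is one Step rule for each production $u\to\#^nv$ of~$P^\#$, where $n=|u|$. As before, Step and Stop have one test premise for each marked variable.

\begin{table}[ht]
\caption{The rules $\cT(P)$}\label{tab:T}
\small\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline\hline
Rule & Conclusion & Main premise & Test premises\\ \hline
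Start & $G\,X\,H$ & $G\,0^K[s_1]_X0^K\,H$ & none\\
Step & $G\,\blk u\,H$ & $G\,X_00^{K-1}\cdots X_{n-1}0^{K-1}[v]_{X_n}\,H$ & $G\,0^{nK}X_iX_i0^{nK}\,H$\\
Stop & $G\,\blk\bullet\,H$ & none & $G\,0^KX_iX_i0^K\,H$\\
\hline\hline
\end{tabular}
\end{table}

\begin{prop}\label{prop:T}
For every $P$, the following hold.
\begin{enumerate}
\item $\cT(P)$ axiomatizes T.
\item If $P$ derives a word containing $\bullet$, then $\cT(P)$ has cut elimination for sequents.
\item Otherwise, $\Box p\Seq p$ has no proof in $\RK+\cT(P)+\Cut$ whose cut formulas are among $p$ and $\Box p$.
\end{enumerate}
\end{prop}

\begin{proof}
(1) In a reflexive frame each premise is realized by repeating points of the given branch. Conversely, let $w$ be a point of a frame satisfying $\cT(P)$. By Start, $w$ lies on a cycle of length $k+1$. By Stop, applied to a branch running round it, this cycle has a reflexive point. So $wR^dw$ for all $d\ge k+1$. We can therefore apply Stop to a branch with $w$ at both marked positions, and obtain $wRw$.

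(2) Let $X$ be a sequent. Working upwards from~$X$, apply Start, simulate by Step a derivation in $P^\#$ of a word containing~$\bullet$, and apply Stop. Each test premise has $XX$ as a segment. So $X$ is derivable from~$XX$. With weakening and $\Box$L this gives the first of the rules
\[
\frac{\phi,\Gamma\Seq\Delta}{\Box\phi,\Gamma\Seq\Delta}\qquad\qquad
\frac{\Gamma\Seq\phi}{\Box\Gamma\Seq\Box\phi}\,,
\]
and the second is derivable by EWL, $\Box$L, and $\Box$R. Added to the classical sequent calculus, these rules are cut-free complete for~T \cite{OM}.

(3) Take the semi-model with three points: $a$, where $\Box p$ is true and $p$ false; $o$, where $p$ is true and $\Box p$ false; and $b$, where both are false. All pairs are related, except that $o$ is the only successor of~$a$. Read a labelling as a binary word, with $1$ for $a$ and $0$ for the other points. Split it at every run of at least $K$ zeros, and discard zeros at the ends of the pieces. Call the labelling \emph{good} if each nonempty piece is the code of a possibly empty segment of a word derivable in~$P^\#$.

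The labelling $a$ of $\Box p\Seq p$ is good. By Proposition~\ref{prop:semi}, goodness passes to a premise of each inference of RK and each permitted cut; for $\Box$R we append~$b$. In structural inferences, label each $0$ by~$o$. The premise of Start then has a good labelling, since an old piece is at most shortened or split, and the only possible new piece is~$[s_1]$. If some marked $X_i$ in Step or Stop is not labelled~$a$, its test premise has a good labelling for the same reason.

If all marked variables are labelled~$a$, they lie in one piece and ($\dagger$) applies. For Stop this is impossible, as no derivable word contains~$\bullet$. For Step, the main premise replaces $[u]$ by $[\#^nv]$, which again gives a good labelling. So a proof would lead us to an axiom with a labelling.
\end{proof}

\begin{thm}\label{thm:T}
For finite sets of local structural rules that axiomatize~T, cut elimination for sequents is undecidable. So is the property that every sequent provable with Cut has a proof containing only its own subformulas.
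\end{thm}

\begin{proof}
By Propositions \ref{prop:cut} and~\ref{prop:T}, $\cT(P_e)$ has both properties if $W_e\ne\emptyset$, and neither if $W_e=\emptyset$.
\end{proof}

\section{Undecidability of the existence of a cut-free calculus}\label{sec:logic}

So far the failure of cut elimination could be repaired by choosing other rules. We now consider whether such a repair is possible.

\begin{definition}
A \emph{cut-free replacement} for $\cR$ is a set $\cQ$ of structural rules, finite or infinite, such that $\RK+\cQ$ and $\RK+\cR+\Cut$ prove the same sequents.
\end{definition}

We shall construct rules that hold in all reflexive frames, and that hold in a frame with an irreflexive point just in case a given word is nontrivial in a certain group. The extra frame will rule out every cut-free replacement.

Fix a finitely presented group $\mathbb G$ with undecidable word problem (Novikov and Boone; see \cite[Ch.~12]{Rotman}). Let $A$ consist of its generators and their formal inverses. Let $D$ consist of its relators, which we take to be nonempty, and the words $ss^{-1}$ for $s\in A$. A word over $A$ equals $1$ in $\mathbb G$ iff it can be obtained from the empty word by inserting and deleting members of~$D$. Take three more letters $\iota,\rho,\sigma$, and define relations on~$\mathbb G$:
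\[
E_s=\{(g,gs)\}\ \ (s\in A),\quad E_\iota=\{(g,g)\},\quad E_\rho=\{(g,1)\},\quad E_\sigma=\{(1,g)\},
\]
where $g$ ranges over~$\mathbb G$. Choose $m$ and a bijection $\ell$ from $A\cup\{\iota,\rho,\sigma\}$ onto $\{3,\dots,m-3\}$ with $\ell(\iota)=m-3$.

\begin{definition}
The frame $\fF$ has the points $c$, $t$, $a_1$, $a_2$, $b_1$, $b_2$, and $(i,g)$ for $2\le i\le m-1$ and $g\in\mathbb G$. Every point except $c$ is reflexive. The other edges are
\begin{gather*}
c\to t,\qquad t\rightleftarrows(2,g),\qquad (i,g)\to(i+1,g),\qquad (m-1,g)\to c,\\
(\ell(s),g)\to(2,g')\quad\text{if }gE_sg',\\
c\to a_1,a_2,b_1,b_2,\qquad a_1\to a_2,\qquad b_1\to b_2 .
\end{gather*}
We call $a_1,a_2,b_1,b_2$ the \emph{tail}.
\end{definition}

In any frame with a chosen point~$c$, say that $x$ has \emph{level}~$i$, where $0<i<m$, if $cR^ixR^{m-i}c$. In $\fF$, the point $t$ has level~$1$ and $(i,g)$ has level~$i$. No edge raises these numbers by more than one, so there are no other levels, and no cycle through $c$ is shorter than~$m$.

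\begin{definition}
A \emph{pattern} is a sequence $\lambda=\lambda_1\dots\lambda_n$ over $\{1,\dots,m-3,*\}$ that begins with $1,2$ and contains $*$ at most once. A \emph{$\lambda$-branch} is a branch $x_0\dots x_n$ with $x_0=c$ in which $x_j$ has level $\lambda_j$ whenever $\lambda_j\ne*$. A \emph{clause} is a statement of one of the forms
\begin{center}
``every $\lambda$-branch satisfies $x_iR^dx_j$'' \ ($d\ge1$),\qquad ``there is no $\lambda$-branch.''
\end{center}
The \emph{rule of the clause} has conclusion $X_0\dots X_n$ and the following premises:
\begin{enumerate}
\item $X_0X_0$;
\item $X_j0^{m-\lambda_j-2}X_0$ for each $j$ with $\lambda_j\ne*$, and also $X_00^{\lambda_j-2}X_j$ if $\lambda_j\ge2$;
\item $X_i0^{d-1}X_j$, if the clause has the first form.
\end{enumerate}
\end{definition}

\begin{prop}\label{prop:clause}
If a clause is true in $\fF$, then $\fF$ satisfies its rule. Conversely, if a frame satisfies the rule, and neither $cRc$ nor $cR^{m-1}c$ holds, then the clause is true for that frame and that~$c$.
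\end{prop}

\begin{proof}
Let $x_0\dots x_n$ be a branch in $\fF$ that realizes no premise of kind (1) or~(2). It suffices to show that it is a $\lambda$-branch. By (1), $x_0=c$. If $x_1$ were in the tail, then so would $x_2$ be, and $X_0X_2$ would be realized. So $x_1=t$.

We show by induction that $x_j$ has a level, which is at most $m-2$ and equals $\lambda_j$ unless $\lambda_j=*$. If this holds for $x_{j-1}$, then $x_j$ is neither $c$ nor in the tail, and so has a level~$i$. If $\lambda_j=*$, then $i\le\lambda_{j-1}+1\le m-2$. Otherwise, since $x_j$ is reflexive, $i<\lambda_j$ implies $cR^{\lambda_j-1}x_j$, and $i>\lambda_j$ implies $x_jR^{m-\lambda_j-1}c$. Both are excluded by~(2).

For the converse, a $\lambda$-branch realizing a premise of kind (1) gives $cRc$, and one realizing a premise of kind (2) gives $cR^{m-1}c$. So any $\lambda$-branch must realize a premise of kind~(3).
\end{proof}

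For points $x,y$ of level~$2$, write $x\step{s}y$ if some branch from $x$ to $y$ has the levels $2,3,\dots,\ell(s),2$. Extend this notation to words by composition. In $\fF$ we have $(2,g)\step{s}(2,g')$ iff $gE_sg'$. For a word~$u$, let $\lambda(u)$ be the pattern $1,2$ followed by one block $3,\dots,\ell(s),2$ for each successive letter $s$ of~$u$.

\begin{definition}
For a word $z$ over $A$, let $\cU(z)$ consist of the rules
\begin{align*}
&X_0X_0;\ X_00^{m-1}X_0\ /\ X_0,\tag{U1}\\
&X_0X_0;\ X_{m-1}X_{m-1}\ /\ X_0\dots X_{m-1},\tag{U2}\\
&X_0X_0;\ X_2X_1;\ X_0X_2\ /\ X_0X_1X_2,\tag{U3}\\
&X_0X_0;\ X_2X_1;\ X_1X_3\ /\ X_0X_1X_2X_3,\tag{U4}
\end{align*}
together with the rules of the following clauses. In each, $x_n$ is the last point of the branch.
\begin{enumerate}
\item[(a)] Every $(1,2,\dots,m-3)$-branch satisfies $x_nRx_2$.
\item[(b)] For $s\in A\cup\{\rho\}$, three clauses: every $(1,2,\dots,\ell(s))$-branch satisfies $x_nR^2x_1$, and every $(1,2,\dots,\ell(s),*,1)$-branch satisfies $x_0R^2x_{n-1}$ and $x_{n-1}R^{m-2}x_0$.
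\item[(c)] For each word $us\in D\cup\{\rho\sigma\}$ with last letter~$s$: every $\lambda(u\iota)$-branch satisfies $x_iRx_2$, where $i$ is the position of $\ell(s)$ in the last block.
\item[(d)] For $r\in D$ and $s\in A\cup\{\sigma\}$: every $\lambda(\iota rs)$-branch satisfies $x_{\ell(s)}Rx_n$.
\item[(e)] There is no $\lambda(\rho z\sigma)$-branch.
\end{enumerate}
\end{definition}

\begin{prop}\label{prop:group}
If $z=1$ in $\mathbb G$, then $\cU(z)$ axiomatizes~T. If $z\ne1$, then $\fF$ satisfies~$\cU(z)$.
\end{prop}

\begin{proof}
Let $z=1$. Every rule has the premise $X_0X_0$, so reflexive frames satisfy $\cU(z)$. Suppose some frame satisfying $\cU(z)$ has an irreflexive point~$c$. By (U1), $cR^mc$, so there are points of level~$2$. By (U2), $cR^{m-1}c$ fails. So all the clauses are true, by Proposition~\ref{prop:clause}.

By the definition of levels, each point of level $2$ lies on a branch from $c$ with the levels $1,2,\dots,m-1$. Hence, for points of level~$2$, clause (a) gives $x\step{\iota}x$. The clauses (b) give, for each $x$ and each $s\in A\cup\{\rho\}$, some $y$ with $x\step{s}y$. Using the $\iota$-loops, clauses (c) and (d) give
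\begin{align*}
x\step{u}y&\ \text{ implies }\ y\step{s}x &&(us\in D\cup\{\rho\sigma\}),\\
x\step{rs}y&\ \text{ implies }\ x\step{s}y &&(r\in D,\ s\in A\cup\{\sigma\}).
\end{align*}
In particular $x\step{r}x$ for every $x$ and every $r\in D\cup\{\rho\sigma\}$. Consider the words $u$ over $A$ such that $x\step{\rho u\sigma}y$ for some $x$ and~$y$. They include the empty word. They are closed under inserting members of~$D$, by the loops just found, and under deleting them, by the second implication. So they include~$z$, contrary to~(e).

Now let $z\ne1$. The frame $\fF$ satisfies (U1) and (U2) because $c$ is its only irreflexive point and the shortest cycles through $c$ have length~$m$. For (U3) and (U4), let $x_0=c$. If $x_1=t$, then $x_2Rx_1$. If $x_1$ is in the tail, then $x_0Rx_2$ and, for (U4), $x_1Rx_3$.

It remains to check that the clauses are true in~$\fF$. Clauses (a), (c), and (d) hold by the definition of the~$E_s$, since each $r\in D$ equals~$1$. Clause (e) holds since $z\ne1$. For (b), the relations $E_s$ concerned are serial, and $t$ is a successor of every point of level~$2$. Moreover, any successor of $(\ell(s),g)$ that is a predecessor of $t$ has level~$2$.
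\end{proof}

\begin{prop}\label{prop:nogo}
If $z\ne1$ in $\mathbb G$, then $\cU(z)$ has no cut-free replacement.
\end{prop}

\begin{proof}
For atoms $e,p,q$, let $\theta=\lnot q\land\Box p\land\lnot\Box\lnot(q\land\Box q)$, and let $S$ be the sequent
\[
\Box e,\ \Box\lnot(q\land\Box p)\ \Seq\ e,\ \Box\lnot\theta .
\]
Suppose $x_0$ is a counter-example to $S$ on a frame satisfying $\cU(z)$. Then $x_0$ is irreflexive, and there is a branch $x_0x_1x_2$ with $\theta$ true at $x_1$ and $q\land\Box q$ true at~$x_2$. As $q$ is false at~$x_1$, we do not have $x_2Rx_1$. So (U3) gives $x_0Rx_2$. Hence $p$ is false at some successor $x_3$ of~$x_2$. But (U4) gives $x_1Rx_3$, and $\Box p$ is true at~$x_1$. So there is no such counter-example, and $\RK+\cU(z)+\Cut$ proves~$S$.

Suppose $\cQ$ is a cut-free replacement. Then the sequents provable in $\RK+\cQ$ are valid in~$\fF$, so $\fF$ satisfies $\cQ$ by Proposition~\ref{prop:forced}. Remove the edge $c\to a_2$ from~$\fF$, and assign values as follows.
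\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{lll}
Point & True & False\\ \hline
$c$ & $\Box e,\ \Box\lnot(q\land\Box p)$ & $e,\ \Box\lnot\theta$\\
$t$, $(i,g)$ & $e$ & $q$\\
$a_1$ & $e,\ p,\ \Box p$ & $q,\ \Box\lnot(q\land\Box q)$\\
$a_2$ & $e,\ p,\ q,\ \Box q$ & \\
$b_1$ & $e,\ p,\ q,\ \Box q$ & $\Box p$\\
$b_2$ & $e,\ q$ & $p,\ \Box p$
\end{tabular}
\end{center}
This is a semi-model. At each remaining successor of~$c$, the atom $e$ is true and one of $q$ and $\Box p$ is false. The true boxes in the tail can be checked from the table. The false boxes at $c$, $a_1$, $b_1$, and $b_2$ are witnessed by $a_1$, $a_2$, $b_2$, and~$b_2$ respectively. The point $c$ is a labelling of~$S$.

Consider an inference of $\cQ$ whose conclusion has a labelling. This labelling is a branch of~$\fF$, so it realizes some premise by a branch $v_1\dots v_k$ of~$\fF$. The formulas in the $j$th component of that premise have the required values at~$v_j$. If the branch avoids the edge $c\to a_2$, it is a labelling. Otherwise it ends with $c\,a_2\dots a_2$, since $a_2$ is its own only successor. Replace these entries $a_2$ by~$b_1$. The valuation at $b_1$ extends that at~$a_2$, so again we have a labelling.

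Together with Proposition~\ref{prop:semi}, this shows that a proof of $S$ in $\RK+\cQ$ would contain an axiom with a labelling. So there is no such proof, and $\cQ$ is not a cut-free replacement.
\end{proof}

\begin{thm}\label{thm:logic}
It is undecidable whether a finite set of structural rules has a cut-free replacement. This remains so if the replacement is required to be finite, or to prove the same hypersequents, or both.
\end{thm}

\begin{proof}
The set $\cU(z)$ is computable from~$z$. If $z=1$, it axiomatizes~T. Then $\RK+\mathrm{EC}$ proves the same hypersequents as $\RK+\cU(z)+\Cut$, by Proposition~\ref{prop:cut} and~\cite{BZ}. If $z\ne1$, there is no replacement of any of these kinds, by Proposition~\ref{prop:nogo}.
\end{proof}

\section{Conclusion}

We have shown that, once rules with several premises are admitted, the structural extensions of RK have no effective criterion for cut elimination. Every effective sufficient condition misses some calculus for~S5 that has cut elimination. Nor is there a terminating procedure that turns given structural rules into an equivalent cut-free set whenever one exists and reports failure otherwise.

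Three questions remain. Parisi's additional structural rules each have one premise, and we do not know whether cut elimination is decidable for such rules. Theorem~\ref{thm:T} concerns proofs of sequents, and leaves open the corresponding problem for local rules and arbitrary hypersequents. Finally, we have not determined the exact degree of the problem in Theorem~\ref{thm:logic}.

\end{document}
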